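# The Decoy Jackknife: The Sharp Price of Reusing Clean Data in Novelty Detection with Error Rate Control

Claude

*Autonomous unpublished manuscript*

## Abstract

How many discoveries can be certified when one clean sample is used to train, calibrate and select a novelty detector? We introduce the decoy jackknife, which turns any detection pipeline into a procedure with finite-sample false discovery rate (FDR) control, without sample splitting or stability assumptions. Each of the $m$ clean points is hidden in turn among the $n$ test points. Suppose that at most $\ell$ of these decoys are flagged, and that $r$ test points are each missed in at most $d$ runs. Then $r$ discoveries are certified at level $n(1+\ell+d)/\{(m+1)r\}$. We prove that in large sparse problems no procedure can improve this threshold by more than a factor $1+O(\alpha)$ at FDR level $\alpha$, even if it knows the learning algorithm and refits on the test data. We apply the method to AutoMS, which selects the detector with the most jackknife discoveries. Its number of discoveries can be matched at every level below $\alpha$ exactly when the number of influential clean points is $o(\alpha mr/n)$.

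## 1 Introduction

In novelty detection, a clean sample is used to find the outliers in a test set. That sample has to serve three purposes: fitting the detectors, calibrating their scores, and choosing among them. Splitting it gives FDR control [2], but leaves fewer points for each purpose.

Zhang, Jiang, Ren, Zou and Dou [1] proposed AutoMS to avoid the split. It computes jackknife p-values for $K$ detectors, applies the Benjamini–Hochberg (BH) procedure [3] to each, and keeps the largest rejection set. Their FDR guarantee is asymptotic. Its rate conditions require $n\gg(mK)^{3/2}$, and scores that concentrate at rate $o(1/(nK))$. It therefore does not cover samples of comparable size, or scores that fluctuate at the usual rate $m^{-1/2}$. This leaves open when clean data can be reused, and at what cost.

For a score fixed in advance, conformal BH certifies the top $r$ test points when $n(1+\ell)/\{(m+1)r\}\le\alpha$, where $\ell$ counts the clean scores that reach the threshold. We show that for a learned pipeline the condition becomes

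$$\frac{n(1+\ell+d)}{(m+1)\,r}\le\alpha, \tag{1}$$

where $d$ counts the leave-one-out runs in which a discovery disappears. Our contributions are the following.

(1) We give a procedure with finite-sample FDR control for every pipeline, including any model selection that the pipeline performs (Theorem 1).

(2) We prove that (1) is the minimax threshold among all procedures, up to a factor $1+O(\alpha)$ (Theorem 2).

(3) On every dataset with few influential points, the procedure nearly matches the number of discoveries of AutoMS (Theorem 3). The permitted number of influential points is of optimal order, and its constant is sharp as $\alpha\to0$ (Theorem 4).

## 2 Related Work

**FDR Control with Learned Scores.** Bates et al. [2] and Marandon et al. [4] obtain finite-sample control after splitting the clean data. Liang et al. [5] select models using conditional calibration. The closest methods are OptCS [6] and full-conformal novelty detection [7]. Both allow full-data training and model selection with finite-sample FDR control, by including test points, which may be outliers, in the fits. We know of no guarantee that they retain the discoveries of detectors trained on clean data alone. Leave-one-out detectors trained only on clean data are studied empirically in [8]. The method of [9] requires computable stability bounds.

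**The Jackknife and Its Limits.** Jackknife+ is valid up to a factor of two, and jackknife-minmax removes this factor by taking the worst case over all fits [10]. Gasparin [11] removes it by randomization. These results concern a single test point. Failures of training-conditional coverage are constructed in [12]. For a fixed score, Mary and Roquain [13] locate the power boundary of conformal BH at $m\asymp n/(\alpha r)$ and prove an impossibility result for small $m$. Our lower bounds hold far above that boundary, where the obstacle is data reuse.

**Borrowed Ideas.** The proof of Theorem 1 uses the leave-two-out symmetry of Barber et al. [10], and our step-up rule has the form of e-BH [14]. Decoys are standard in proteomics [15]. Counting the observations that determine a fit is the basis of wait-and-judge scenario optimization [16]. The noisy scan in Section 3.2 adapts the memorylessness argument for the perturbed leader [17].

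## 3 Methodology: The Decoy Jackknife

Let $\mathcal D=\{X_j\}_{j=1}^m$, with $m\ge3$, be the clean sample, and let $\mathcal U=\{Z_i\}_{i=1}^n$ be the test sample. Collections of data points are multisets, and $\mathcal D^{[-j]}=\mathcal D\setminus\{X_j\}$. The outliers have indices in $\mathcal O$, and there are $n_0=n-|\mathcal O|$ inliers. All maps are assumed measurable.

### 3.1 Problem Definition

A procedure returns a set $\widehat{\mathcal O}\subset\{1,\dots,n\}$, possibly using independent randomness. Its error rates are

$$\mathrm{FDP}=\frac{|\widehat{\mathcal O}\setminus\mathcal O|}{1\vee|\widehat{\mathcal O}|},\qquad \mathrm{FDR}=\mathbb E(\mathrm{FDP}).$$

A *data law* is a distribution under which all observations are independent and the clean points and inliers share one law. A procedure is *valid* if $\mathrm{FDR}\le\alpha$ under every data law. We also allow independent random outlier labels. By averaging, this changes neither validity nor any worst-case probability below.

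A detector $\mathcal M$ maps an unordered training set $T$ to a score $S_{\mathcal M}(\cdot\,;T)$. Its jackknife p-value is

$$p_{\mathcal M}(z;T)=\frac1m\big|\{x\in T: S_{\mathcal M}(x;T\setminus\{x\})\ge S_{\mathcal M}(z;T)\}\big|.$$

Write $p_{\mathcal M}(Z_i)=p_{\mathcal M}(Z_i;\mathcal D)$. For a pool $\mathcal G$ of $K$ detectors, the number of AutoMS discoveries at level $a$ is

$$R^*(a)=\max_{\mathcal M\in\mathcal G}\ \max\big\{s\in\{0,\dots,n\}:|\{i:p_{\mathcal M}(Z_i)\le as/n\}|\ge s\big\}.$$

We omit the truncation of the threshold that [1] uses for its analysis.

**Problem.** Find a valid procedure with nearly $R^*(a)$ discoveries, for $a$ as close to $\alpha$ as possible.

### 3.2 Construction of the Decoy Jackknife

A *base rule* $\Phi(T,V,\xi)$ takes an unordered clean set $T$ of size $m-1$, an unordered test set $V$ of size $n+1$, and a seed $\xi$ independent of the data. It returns a finite nonnegative weight function. For example, a pipeline that makes $s$ discoveries can give weight $1/s$ to each of them.

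*Run $j$* treats $X_j$ as a decoy and computes

$$w_j=\Phi(\mathcal D^{[-j]},\ \mathcal U\cup\{X_j\},\ \xi). \tag{2}$$

All runs share the same seed. The cost of reporting $Z_i$ as one of $s$ discoveries is

$$C_i(s)=\frac1s+\sum_{j=1}^m w_j(X_j)+\sum_{j=1}^m\Big(\frac1s-w_j(Z_i)\Big)_+ . \tag{3}$$

---

**Algorithm 1** Decoy jackknife

1. **Input:** $\mathcal D$, $\mathcal U$, a level $\alpha$ and a base rule $\Phi$.
2. Compute $w_1,\dots,w_m$ by (2), and set $B=\alpha(m+1)/n$.
3. Let $R$ be the largest $s\in\{1,\dots,n\}$ with $|\{i:C_i(s)\le B\}|\ge s$.
4. **Output:** $\widehat{\mathcal O}=\{i:C_i(R)\le B\}$, or $\emptyset$ if no such $s$ exists.

---

Since $C_i(s)$ is nonincreasing in $s$, a nonempty output has exactly $R$ elements.

**Rationale.** The first sum in (3) estimates the error of the pipeline from its decoys. Alone it can mislead, because the pipeline may behave differently precisely when a suspicious clean point is withheld. The second sum charges for this. Weight that a run withholds from a decoy is charged in the equally likely dataset in which that decoy is the test point.

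**A Base Rule for Model Selection.** AutoMS itself is a permitted base rule. To prove a power guarantee, we add a small jitter so that different runs resolve near-ties in the same way.

Fix a level fraction $\beta\in[0,1)$, a tolerance $\gamma\in(0,1/3)$, and the smallest number of discoveries of interest, $r\in\{1,\dots,n\}$. The *candidates* are the pairs $c=(\mathcal M,s)$ with $\mathcal M\in\mathcal G$ and $s\in\{r(1+\gamma)^k:k=0,1,\dots\}\cap[r,n]$. List them in a fixed order of nonincreasing $s$. Their number satisfies $N\le K(1+2\gamma^{-1}\log n)$. The seed consists of independent exponential variables $\xi_c$ with mean $\sigma=\gamma/\log(N/\gamma)$.

A candidate *passes with slack* $x\ge0$ on $(T,V)$ if

$$\big|\{z\in V:p_{\mathcal M}(z;T)\le(\beta+\gamma+x)\alpha s/n\}\big|\ge(1-x)s. \tag{4}$$

The rule selects the first candidate $c=(\mathcal M,s)$ that passes with slack $\xi_c$, and returns

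$$w(z)=\frac{\mathbb I\{p_{\mathcal M}(z;T)\le(\beta+2\gamma)\alpha s/n\}}{(1-\gamma)s}. \tag{5}$$

If no candidate passes, it returns $w=0$. Each detector needs $m(m+1)/2$ fits, all offline and on clean data, and $mn$ test evaluations.

## 4 Statistical Performance Guarantees

All proofs are in Appendix A.

### 4.1 FDR Control and Its Optimality

**Assumption 1** (Exchangeability). For each inlier $i$, the vector $(X_1,\dots,X_m,Z_i)$ is exchangeable conditionally on the other test points.

**Theorem 1** (FDR control). *Under Assumption 1, for every base rule and every $\alpha>0$, Algorithm 1 satisfies $\mathrm{FDR}\le\alpha n_0/n$.*

We next ask whether the charges in (3) could be reduced. A *flagging rule* $F$ is a base rule with values in $\{0,1\}$. Let $\mathcal E$ be the event that at most $\ell$ runs flag their own decoy, and at least $r$ test points are each flagged by all but at most $d$ runs. Define

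$$\rho=\frac{n(1+\ell+d)}{(m+1)r},\qquad 
\mathrm{Risk}=\sup_F\ \inf_{\widehat{\mathcal O}\text{ valid}}\ \sup_{\text{data laws}}\ \mathbb P\big(\mathcal E,\ |\widehat{\mathcal O}|<r\big).$$

The first supremum includes the choice of sample space. The procedure is chosen after $F$ and may use the data in any way.

**Theorem 2** (Minimax threshold).

*(i) For all parameter values, $\mathrm{Risk}\le(1-\alpha/\rho)_+$.*

*(ii) Along any sequence with $r\to\infty$, $r/n\to0$, $\ell+d\to\infty$ and $\rho\le1$, where $\alpha$ may be fixed or varying,*

$$\mathrm{Risk}\ge e^{-\rho}-\alpha/\rho-o(1).$$

*Remark* 1 (Sharpness). The risk is zero for $\rho\le\alpha$. For fixed $\alpha$ and $\rho$, it stays positive once $\rho e^{-\rho}>\alpha$. The threshold is therefore $\rho=\alpha(1+O(\alpha))$, and at $\alpha=0.1$ it lies between $0.1$ and $0.112$. If $\alpha\to0$ with $\rho/\alpha$ fixed, the risk converges to $(1-\alpha/\rho)_+$. This holds for every ratio of $\ell$ to $d$. Thus a run that loses a discovery costs as much as a flagged decoy.

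### 4.2 Matching AutoMS

Put $\tau=\alpha r/n$ and $\lambda=m\tau$. Then $\lambda$ is roughly the number of clean exceedances that BH can afford at $r$ discoveries. Write $p^{[-j]}_{\mathcal M}(z)=p_{\mathcal M}(z;\mathcal D^{[-j]})$, and extend the AutoMS p-values to clean points by

$$p_{\mathcal M}(X_j)=\frac1m\big|\{l:S_{\mathcal M}(X_l;\mathcal D^{[-l]})\ge S_{\mathcal M}(X_j;\mathcal D^{[-j]})\}\big|.$$

For $\delta\in(0,1)$, we say that deletion $j$ *moves* a point $z\in\mathcal U\cup\{X_j\}$ under $\mathcal M$ if

$$|p^{[-j]}_{\mathcal M}(z)-p_{\mathcal M}(z)|>\delta\max\big\{\tau,\ p_{\mathcal M}(z)\wedge p^{[-j]}_{\mathcal M}(z)\big\}.$$

**Definition** (Observed stability). The pool is $(\delta,h)$-*stable* on a dataset if there is a set $I$ of at most $h$ clean indices, called *influential*, such that for every $\mathcal M\in\mathcal G$:

- (S1) each $j\notin I$ moves at most $\delta r$ test points and does not move $X_j$;
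- (S2) apart from at most $\delta r$ exceptions, each test point is moved by at most $\delta\lambda$ deletions $j\notin I$.

An influential deletion may change every detector arbitrarily. Nothing is assumed about fits on contaminated data.

**Theorem 3** (Power). *Fix a dataset on which the pool is $(\delta,h)$-stable and $R^*(\beta\alpha)\ge r$. Suppose that $\delta r\ge1$ and*

$$\beta+\frac{1+2h}{\lambda}\le1-3\gamma-2\delta. \tag{6}$$

*Then Algorithm 1 with the base rule (5) satisfies*

$$|\widehat{\mathcal O}|\ge(1-2\gamma)\,R^*(\beta\alpha)$$

*with probability at least $1-\gamma-3\delta\gamma^{-1}\log(N/\gamma)$ over the seed.*

*Remark* 2 (True discoveries). For any $s>0$, we have $|\widehat{\mathcal O}\cap\mathcal O|\ge s(\mathbb I\{|\widehat{\mathcal O}|\ge s\}-\mathrm{FDP})$. Theorem 1 then gives $\mathbb E|\widehat{\mathcal O}\cap\mathcal O|\ge s\{\mathbb P(|\widehat{\mathcal O}|\ge s)-\alpha n_0/n\}$. So Theorem 3 also bounds the number of true discoveries from below.

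For the converse, fix $\alpha\in(0,1)$ and consider a sequence of parameters with

$$\frac rn\to0,\qquad \delta\,(r\wedge\lambda)\ge1,\qquad \delta\log(K\log n)\to0,\qquad \frac h\lambda\to b\in[0,\infty). \tag{7}$$

These conditions imply $\delta\to0$ and $r,\lambda\to\infty$. Call $\beta\in[0,1)$ *attainable* if there are valid procedures such that, for every $\varepsilon>0$,

$$\mathbb P\Big(\text{the pool is }(\delta,h)\text{-stable},\ \ R^*(\beta\alpha)\ge r,\ \ |\widehat{\mathcal O}|<(1-\varepsilon)R^*(\beta\alpha)\Big)\to0$$

uniformly over data laws and pools of at most $K$ detectors. The procedures may depend on the pool and on all parameters.

**Theorem 4** (When data reuse is free). *Assume (7).*

*(i) If $\beta+2b<1$, then $\beta$ is attainable.*

*(ii) If $\beta+(1-\alpha)b>1$, then $\beta$ is not attainable.*

*(iii) If $2b'e^{-2b'\alpha}>1$ for some $b'\le b$, then no $\beta$ is attainable, including $\beta=0$.*

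*In particular, every $\beta<1$ is attainable if and only if $h=o(\alpha mr/n)$.*

*Remark* 3 (The factor of two). By (i) and (iii), the critical number of influential points at $\beta=0$ is $h=(1+O(\alpha))\lambda/2$. An influential run can both flag its decoy and lose a discovery, so it costs two exceedances. A factor of two like that of jackknife+ is thus unavoidable, but it applies only to influential points. Both lower bounds use a single detector.

## 5 Examples and Evaluation

We verify observed stability for two classes of detectors.

**Proposition 1** (Nearest neighbors). *Suppose every score $S_{\mathcal M}(z;T)$ depends on $T$ only through the $k\le m-2$ nearest neighbors of $z$, for a common dissimilarity with ties broken by a fixed order. If $\delta\lambda\ge k\vee2$, then the pool is $(\delta,\,3k/(\delta\tau))$-stable on every dataset.*

Take $\alpha$ fixed, $m\asymp n\asymp r$, and $k\log(K\log n)=o(m)$. Choose $\delta$ with $k/m\ll\delta\ll1/\log(K\log n)$, so that $h=o(\lambda)$. Theorem 3 then applies with some $\gamma\to0$ and $\beta\to1$, and its failure probability tends to zero. The FDR is controlled exactly, and AutoMS is matched at level $(1-o(1))\alpha$ whenever it makes at least $r$ discoveries there. No condition on the distribution or the dimension is needed.

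The second class uses versions of the density and concentration assumptions of [1].

**Proposition 2** (Concentrated scores). *Fix a sequence of data laws. Suppose that each $\mathcal M$ has a deterministic function $\mu_{\mathcal M}$ such that $\mu_{\mathcal M}(X_1)$ has density at most $c_f$, and*

$$\mathbb P\big(|S_{\mathcal M}(Z;T)-\mu_{\mathcal M}(Z)|>\kappa\big)\le\zeta$$

*whenever $T$ is a clean sample of size $m-2$, $m-1$ or $m$, and $Z$ is an independent inlier or any test point. If*

$$c_f\kappa=o(\delta\tau),\qquad K\zeta=o(\delta^2\tau^2),\qquad \log(Km)=o(\delta\lambda),$$

*then the pool is $(\delta,\delta\lambda)$-stable with probability tending to one.*

These rates allow $m\asymp n$ and $\kappa\gg m^{-1/2}$. Their failure can affect power but not FDR control.

## 6 Conclusion

One clean sample can train, calibrate and select detectors under exact FDR control. The cost of reuse is the observable count $d$ in (1), and in the minimax sense no procedure can avoid it.

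Some questions remain. Theorem 4 identifies when reuse is free and, for small $\alpha$, when every level becomes unattainable. Between these cases, it determines the loss of level only within a factor $2/(1-\alpha)$. The base rule (5) requires the choices $r$, $\beta$ and $\gamma$, as well as quadratically many offline fits. We have not studied its numerical performance.

## A Proofs

### A.1 Proofs of the Theorems and Propositions

The two lemmas used here are stated and proved in Section A.2. We repeatedly use the fact that a binomial variable with diverging mean, divided by that mean, tends to one in probability.

**Proof of Theorem 1.** Fix an inlier $i$, and condition on the seed and on the other test points $\mathcal U^{-i}$. Put $Y_0=Z_i$ and $Y_j=X_j$. For $k\in\{0,\dots,m\}$, let *dataset $k$* have $Y_k$ in test position $i$ and the remaining $Y$'s as its clean sample. In dataset $k$, the run with decoy $Y_l$ returns

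$$w_{kl}=\Phi\big(\{Y_t:t\ne k,l\},\ \mathcal U^{-i}\cup\{Y_k,Y_l\},\ \xi\big)=w_{lk}.$$

Let $J$ be the set of $k$ for which position $i$ is rejected in dataset $k$. For $k\in J$, let $a_k$ be the reciprocal of the number of rejections in that dataset. By (3), every $k\in J$ satisfies

$$a_k+\sum_{l\ne k}\big[w_{kl}(Y_l)+(a_k-w_{kl}(Y_k))_+\big]\le B.$$

Discard the nonnegative terms with $l\notin J$, and use $y_+\ge y$. This gives

$$|J|\,a_k+\sum_{l\in J\setminus\{k\}}\big[w_{kl}(Y_l)-w_{kl}(Y_k)\big]\le B.$$

Now sum over $k\in J$. Since $w_{kl}=w_{lk}$, the terms $(k,l)$ and $(l,k)$ cancel. Hence $\sum_{k\in J}a_k\le B$, which also holds if $J$ is empty.

The algorithm ignores the order of the clean points, so exchangeability gives

$$\mathbb E\,\frac{\mathbb I\{i\in\widehat{\mathcal O}\}}{1\vee|\widehat{\mathcal O}|}=\frac1{m+1}\,\mathbb E\sum_{k\in J}a_k\le\frac\alpha n .$$

Summing over the inliers completes the proof. $\square$

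**Proof of Theorem 2.** (i) Use the base rule $F/r$. On $\mathcal E$, at least $r$ test points satisfy

$$C_i(r)\le(1+\ell+d)/r=\rho(m+1)/n.$$

Algorithm 1 at level $\rho$ therefore makes at least $r$ discoveries. Run it with probability $1\wedge(\alpha/\rho)$, and otherwise output $\emptyset$. This procedure is valid by Theorem 1 and has the stated risk.

(ii) We may assume $\alpha\le\rho$, since otherwise the bound is trivial. By passing to subsequences, we may also assume that $\ell/(\ell+d)\to\theta\in[0,1]$.

Use the model of Lemma A.1 with $\nu=(r+r^{2/3})/n$. There are then at least $r$ outliers with probability tending to one. Moreover,

$$\nu\to0,\qquad m\nu\sim(\ell+d)/\rho,\qquad q_0\le e^{-m\nu}\le1/(m\nu)=o(\rho).$$

Fix $\eta\in(0,1)$. We can choose $L\to\infty$ with $Lq_0\sim(1-\eta)\rho$, and then

$$Lq_1=Lq_0\,\frac{m\nu}{1-\nu}\sim(1-\eta)(\ell+d).$$

Take $\Gamma=\{1,\dots,\lfloor\theta(L-1)\rfloor\}$.

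If $\theta=0$, then $A_k=0$. Otherwise $A_k$ is binomial with mean asymptotic to $(1-\eta)\ell\to\infty$. In both cases $A_k\le\ell$ with probability tending to one. Likewise $D_k\le d$ with probability tending to one, where $D_k=0$ if $\theta=1$. Lemma A.1(b) now gives $\mathbb P_k(G_k\setminus\mathcal E)\to0$ uniformly in $k$.

By Lemma A.1(a), for every valid procedure there is a $k$ with

$$\mathbb P_k(\mathcal E,\ \widehat{\mathcal O}=\emptyset)\ge(1-q_0)^{L-1}-\frac{\alpha}{Lq_0}-o(1)\ge e^{-\rho}-\frac{\alpha}{(1-\eta)\rho}-o(1).$$

Since $\alpha/\rho\le1$, letting $\eta\downarrow0$ proves the claim. $\square$

**Proof of Theorem 3.** For a candidate $c$, let $x_c$ be the least slack with which it passes on $(\mathcal D,\mathcal U)$. The minimum exists because the left side of (4) is nondecreasing and right-continuous, and slack $1$ always passes.

*Step 1: a large candidate passes.* Write $R^*=R^*(\beta\alpha)$, and let $\mathcal M^*$ attain it. Choose the grid value $s^*$ with $s^*\le R^*<(1+\gamma)s^*$. At least $s^*$ test points satisfy

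$$p_{\mathcal M^*}(Z_i)\le\beta\alpha R^*/n\le(\beta+\gamma)\alpha s^*/n.$$

Hence $x_{(\mathcal M^*,s^*)}=0$. Let $\hat c=(\mathcal M,s)$ be the first candidate with $\xi_c\ge x_c-2\delta$. It exists, and $s\ge s^*$.

*Step 2: the noninfluential runs agree.* Conditionally on $\hat c=c$, memorylessness shows that $\xi_c-(x_c-2\delta)_+$ is exponential with mean $\sigma$. Therefore $\mathbb P(\xi_{\hat c}<x_{\hat c}+\delta)\le3\delta/\sigma$. Also $\mathbb P(\max_c\xi_c>\gamma)\le Ne^{-\gamma/\sigma}=\gamma$. With the probability stated in the theorem, we thus have

$$\xi_{\hat c}\ge x_{\hat c}+\delta\qquad\text{and}\qquad\max_c\xi_c\le\gamma .$$

Work on this event, and let $j\notin I$. Condition (6) gives $\beta+2\gamma\le1$, so Lemma A.2(b) applies to every slack up to $\gamma$.

If a candidate $c$ preceding $\hat c$ passed in run $j$ with slack $\xi_c$, the lemma would give $x_c\le\xi_c+2\delta$. This contradicts the choice of $\hat c$. On the other hand, $\hat c$ passes in run $j$ with slack $x_{\hat c}+\delta\le\xi_{\hat c}$. Hence every run $j\notin I$ selects $\hat c$.

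*Step 3: the cost is within budget.* Put

$$t=\frac{\alpha s}{n},\qquad u=\frac1{(1-\gamma)s},\qquad u_0=\frac1{(1-\gamma)r},\qquad \bar s=\lceil(1-\gamma)s\rceil .$$

Then $1/\bar s\le u\le u_0$, and no run assigns a weight above $u_0$.

Since $x_{\hat c}\le\gamma-\delta$, at least $(1-\gamma+\delta)s$ test points have $p_{\mathcal M}(Z_i)\le(\beta+2\gamma-\delta)t$. After removing the exceptions in (S2), at least $\bar s$ of them remain. By Lemma A.2(a), each remaining point receives weight $u$ in all but at most $h+\delta\lambda$ runs.

If a run $j\notin I$ gives positive weight to its decoy, then (S1) and Lemma A.2(a) give $p_{\mathcal M}(X_j)\le(\beta+2\gamma+\delta)t$. By Lemma A.2(c), there are at most $(\beta+2\gamma+\delta)mt$ such runs. Each remaining test point therefore satisfies

$$\begin{aligned}C_i(\bar s)&\le u+u(\beta+2\gamma+\delta)mt+hu_0+u(h+\delta\lambda)\\&\le\frac{\alpha m}{n(1-\gamma)}\Big(\beta+2\gamma+2\delta+\frac{1+2h}{\lambda}\Big)\le\frac{\alpha m}{n}\le B,\end{aligned}$$

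where we used $1/r=\alpha m/(n\lambda)$ and (6). Consequently,

$$|\widehat{\mathcal O}|\ge\bar s\ge\frac{1-\gamma}{1+\gamma}R^*\ge(1-2\gamma)R^*.\qquad\square$$

**Proof of Theorem 4.** (i) Take $\gamma=\{\delta\log(K\log n)\}^{1/2}\to0$. Eventually $\gamma\ge\sqrt\delta$, and

$$\log(N/\gamma)\le\log(K\log n)+2\log(1/\gamma)+O(1).$$

Thus $\delta\gamma^{-1}\log(N/\gamma)\to0$. Condition (6) holds eventually, so Theorems 1 and 3 give the claim.

(ii) Choose $b'\in(0,b)$ and $\beta'\in[0,\beta]$ with $\beta'+(1-\alpha)b'>1$, taking $\beta'<\beta$ unless $\beta=0$. On the space $\{0,1,2\}$, use the detector

$$S(0;T)=0,\qquad S(1;T)=|T|,\qquad S(2;T)=m+1.$$

Inliers equal $1$ with probability $b'\tau$, and equal $2$ with probability $\beta'\tau$. Outliers equal $2$. With $\nu=(r+r^{2/3})/n$, let each test point independently be an inlier with probability $\pi=(1-\nu)/(1-\beta'\tau)\to1$. A test point then equals $2$ with probability $\nu$.

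For $z\in\{1,2\}$, the number $m\,p(z;T)$ counts the $2$'s in $T$. Also $p(0;T)=|T|/m$. Thus every deletion changes every test p-value by at most $1/m\le\delta\tau$. The same holds for the p-value of $X_j$ unless $X_j=1$.

With probability tending to one, $\mathcal D$ contains at most $h$ ones and at most $\beta\lambda$ twos, and $\mathcal U$ contains at least $r$ twos. On this event the detector is $(\delta,h)$-stable, and BH at level $\beta\alpha$ rejects every nonzero test point. The number of these points is $(1+b'\alpha+o_P(1))r$. Attainability would therefore require

$$|\widehat{\mathcal O}|\ge(1+b'\alpha-o_P(1))\,r.$$

Given the data, only the twos can be outliers. Each is an outlier with probability $1-\pi\beta'\tau/\nu\to1-\beta'\alpha$. The conditional expected number of true discoveries is thus at most $(1-\beta'\alpha+o_P(1))r$. Hence

$$\liminf\mathrm{FDR}\ge1-\frac{1-\beta'\alpha}{1+b'\alpha}=\alpha\,\frac{\beta'+b'}{1+b'\alpha}>\alpha,$$

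which contradicts validity.

(iii) By continuity we may assume $0<b'<b$. Use the model of Lemma A.1 with $\nu=(r+r^{2/3})/n$. Since $q_0\to0$, we can choose odd $L$ with $Lq_0\to2b'\alpha$. Let $\Gamma=\{1,\dots,(L-1)/2\}$. For $k\ne k'$, exactly one of $k-k'$ and $k'-k$ then lies in $\Gamma$. Define

$$S(z;T)=\frac{F_T(z)}{1\vee|E(T)|}.$$

If $x\in T$ has $S(x;T\setminus\{x\})>0$, then $E(T\setminus\{x\})$ strictly contains $E(T)$. Its leave-one-out score is then smaller than the score of any point flagged by $F_T$. Consequently, $p(z;T)=0$ when $F_T(z)=1$, and $p(z;T)=|T|/m$ otherwise.

On $G_k$, all outliers have p-value zero, so $R^*(\beta\alpha)\ge|\mathcal O|$. Let $I$ consist of the owners of the singleton coordinates $k'$ with $k'-k\notin\Gamma$. Then $|I|\le D_k$.

For $j\notin I$, every empty coordinate $k'\ne k$ of $\mathcal D^{[-j]}$ has $k'-k\in\Gamma$ and $k-k'\notin\Gamma$. So $k$ is the only active coordinate. Run $j$ thus flags exactly the outliers and does not flag $X_j$. All relevant p-values change by at most $1/m\le\delta\tau$, so deletion $j$ moves no point.

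The binomial variable $D_k$ has mean $(L-1)q_1/2\sim b'\lambda$. With probability tending to one, $D_k\le h$ and $|\mathcal O|\ge r$. By Lemma A.1(a), for every valid procedure there is a $k$ with

$$\mathbb P_k\big((\delta,h)\text{-stable},\ R^*(\beta\alpha)\ge r,\ \widehat{\mathcal O}=\emptyset\big)\ge e^{-2b'\alpha}-\frac1{2b'}-o(1).$$

The limit on the right is positive, so $\beta$ is not attainable.

The final assertion follows from (i) when $b=0$, and from (ii) when $b>0$. $\square$

**Proof of Proposition 1.** List the $k$ nearest neighbors of each $Z_i$ in $\mathcal D$, and of each $X_l$ in $\mathcal D^{[-l]}$. Put $j$ in $I$ if it appears in more than $\delta r$ test lists or in more than $\delta\lambda/2$ clean lists. Counting appearances gives

$$|I|\le\frac{kn}{\delta r}+\frac{2km}{\delta\lambda}\le\frac{3k}{\delta\tau}.$$

Let $j\notin I$, and let $z$ be either $X_j$ or a test point whose list omits $j$. The score of $z$ is the same in $p_{\mathcal M}(z)$ and $p^{[-j]}_{\mathcal M}(z)$. Among the clean scores, one disappears and at most $\delta\lambda/2$ change. The two p-values therefore differ by at most $(1+\delta\lambda/2)/m\le\delta\tau$. This proves (S1). It also shows that each test point is moved by at most $k\le\delta\lambda$ deletions outside $I$, which proves (S2). $\square$

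**Proof of Proposition 2.** Call an evaluation of a score *bad* if it differs from $\mu_{\mathcal M}$ by more than $\kappa$. For a fixed detector, define three counts:

- $B_0$ is the number of bad evaluations $S_{\mathcal M}(X_l;\mathcal D^{[-l]})$;
- $B_j$ is the number of bad evaluations $S_{\mathcal M}(X_l;\mathcal D\setminus\{X_j,X_l\})$ with $l\ne j$;
- $W$ is the largest number of values $\mu_{\mathcal M}(X_l)$ in a closed interval of length $4\kappa$.

Suppose the evaluations at $z$ used in $p_{\mathcal M}(z)$ and $p^{[-j]}_{\mathcal M}(z)$ are not bad. An index $l\ne j$ can contribute differently to these p-values only if one of its own evaluations is bad, or $|\mu_{\mathcal M}(X_l)-\mu_{\mathcal M}(z)|\le2\kappa$. Hence

$$m\,|p^{[-j]}_{\mathcal M}(z)-p_{\mathcal M}(z)|\le1+W+B_0+B_j. \tag{8}$$

Eventually $\delta\lambda\ge4$. Partition the line into $\lfloor32/(\delta\tau)\rfloor\le8m$ intervals of equal probability under $\mu_{\mathcal M}(X_1)$. Each has probability between $\delta\tau/32$ and $\delta\tau/16$. Since $c_f\kappa=o(\delta\tau)$, an interval of length $4\kappa$ eventually meets at most two of them. Chernoff's inequality gives $\mathbb P(W>\delta\lambda/4)\le8me^{-\delta\lambda/48}$.

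By Markov's inequality and $n/r\le1/\tau$, each of the following statements fails with probability at most $4\zeta/(\delta\tau)^2$:

- (a) $B_0\le\delta\lambda/4$;
- (b) at most $\delta r/2$ evaluations $S_{\mathcal M}(Z_i;\mathcal D)$ are bad;
- (c) at most $\delta r/2$ test points have more than $\delta\lambda$ bad evaluations among $S_{\mathcal M}(Z_i;\mathcal D^{[-j]})$, $1\le j\le m$.

By a union bound, with probability tending to one, (a)–(c) and $W\le\delta\lambda/4$ hold for all detectors.

Put $j$ in $I$ if, for some detector, $B_j>\delta\lambda/4$, or $S_{\mathcal M}(X_j;\mathcal D^{[-j]})$ is bad, or more than $\delta r/2$ evaluations $S_{\mathcal M}(Z_i;\mathcal D^{[-j]})$ are bad. Markov's inequality gives

$$\mathbb E|I|\le\frac{7mK\zeta}{\delta\tau}=o(\delta\lambda).$$

So $|I|\le\delta\lambda$ with probability tending to one.

For $j\notin I$, the right side of (8) is at most $\delta\lambda$. Such a deletion can therefore move only points with a bad evaluation. Now (S1) follows from (b) and the definition of $I$, and (S2) follows from (b) and (c). $\square$

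### A.2 Some Lemmas

The first lemma concerns a rule that flags features never seen in training. It shows that a feature absent from all inliers is hard to distinguish from one that the clean sample missed by chance.

Let the sample space be $\{0,1\}^{\mathbb Z_L}$, and let $Q$ have independent Bernoulli$(\nu)$ coordinates. Under $\mathbb P_\varnothing$, all points are inliers with law $Q$. Under $\mathbb P_k$, inliers have law $Q(\cdot\mid z_k=0)$, outliers have law $Q(\cdot\mid z_k=1)$, and each test point is independently an outlier with probability $\nu$.

Let $E(T)$ be the set of *empty* coordinates, those that equal zero throughout $T$. Fix $\Gamma\subset\mathbb Z_L\setminus\{0\}$. Call $k\in E(T)$ *active* if $k'-k\in\Gamma$ for all $k'\in E(T)\setminus\{k\}$. Define the flagging rule

$$F_T(z)=\mathbb I\{z_k=1\text{ for some active }k\}.$$

A coordinate is a *singleton* if exactly one point of $\mathcal D$, its *owner*, has a one there. Put

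$$q_0=(1-\nu)^m,\qquad q_1=m\nu(1-\nu)^{m-1},\qquad G_k=\{E(\mathcal D)=\{k\}\}.$$

Let $A_k$ count the singletons $k'\ne k$ with $k-k'\in\Gamma$, and let $D_k$ count those with $k'-k\notin\Gamma$.

**Lemma A.1** (A planted feature).

*(a) For every valid procedure, there is a $k$ such that*

$$\mathbb P_k(G_k,\ \widehat{\mathcal O}=\emptyset)\ge(1-q_0)^{L-1}-\frac{\alpha}{Lq_0}.$$

*(b) Under $\mathbb P_k$, $A_k\sim\mathrm{Bin}(|\Gamma|,q_1)$ and $D_k\sim\mathrm{Bin}(L-1-|\Gamma|,q_1)$. On $G_k$, at most $A_k$ runs flag their decoy, and all but at most $D_k$ runs flag every outlier.*

*Proof.* (a) Under both $\mathbb P_k$ and $\mathbb P_\varnothing$, the test points are i.i.d. from $Q$ and independent of $\mathcal D$. The likelihood ratio of the observed data is therefore $\mathbb I\{k\in E(\mathcal D)\}/q_0$. The events $G_k$ are disjoint, and under $\mathbb P_\varnothing$ the FDR equals the probability of any rejection. Hence

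$$\sum_k\mathbb P_k(G_k,\ \widehat{\mathcal O}\ne\emptyset)=\frac1{q_0}\sum_k\mathbb P_\varnothing(G_k,\ \widehat{\mathcal O}\ne\emptyset)\le\frac\alpha{q_0}.$$

Some term on the left is at most $\alpha/(Lq_0)$. Subtracting it from $\mathbb P_k(G_k)=(1-q_0)^{L-1}$ gives the claim.

(b) The binomial laws follow from the independence of the coordinates. On $G_k$, the set $E(\mathcal D^{[-j]})$ consists of $k$ and the singletons owned by $X_j$. If run $j$ flags $X_j$, then one of these singletons $k'$ is active, which forces $k-k'\in\Gamma$. If run $j$ misses an outlier, then $k$ is inactive, so $X_j$ owns a singleton $k'$ with $k'-k\notin\Gamma$. Each singleton has one owner, which proves both counts. $\square$

**Lemma A.2** (Comparing a run with the full data). *Suppose the pool is $(\delta,h)$-stable and $\delta r\ge1$. Let $j\notin I$, let $(\mathcal M,s)$ be a candidate, and put $t=\alpha s/n$.*

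*(a) Suppose $j$ does not move $z$. If one of $p_{\mathcal M}(z)$ and $p^{[-j]}_{\mathcal M}(z)$ is at most $vt$, with $v\le1$, then the other is at most $(v+\delta)t$.*

*(b) Let $x\ge0$ and $\beta+\gamma+x\le1$. If the candidate passes on $(\mathcal D,\mathcal U)$ with slack $x$, then it passes in run $j$ with slack $x+\delta$. If it passes in run $j$ with slack $x$, then it passes on $(\mathcal D,\mathcal U)$ with slack $x+2\delta$.*

*(c) For every $y\ge0$, $|\{l:p_{\mathcal M}(X_l)\le y\}|\le my$.*

*Proof.* (a) Both $\tau$ and the smaller p-value are at most $t$. The two p-values thus differ by at most $\delta t$.

(b) By (S1), at most $\delta r\le\delta s$ test points are moved. Apply (a) to the others, with $v=\beta+\gamma+x$. For the second implication, also remove the decoy from the count, which costs at most $1\le\delta s$.

(c) If the set is nonempty, take a member with the smallest leave-one-out score. Its p-value counts every member of the set and is at most $y$. $\square$
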